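\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\widehat V}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tM}{\widetilde M}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}

\title{The Exact Non-Convex Rate of Stochastic Gradient Methods\\
with Block Diagonal Matrix Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard guarantee for \textsc{AdaGrad} and its relatives in non-convex stochastic optimization is $\mathcal O(\log T/\sqrt T)$. Yun, Lozano and Yang asked whether block diagonal matrix adaptation can remove the logarithm. We determine the exact worst-case rate under bounded i.i.d.\ additive noise, in every fixed dimension $d\ge3$, for every coordinate grouping, with or without momentum. If the noise has covariance $\Sigma$ and the limiting preconditioner is $M$, the rate is of order
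\[
\frac{1+\omega^2\log T}{\sqrt T},\qquad\text{where}\quad \omega=1-\frac{\lambda_{\min}(M\Sigma)}{\lambda_{\max}(M\Sigma)} .
\]
For \textsc{Sgd} and for diagonal, block diagonal or full-matrix \textsc{AdaGrad}, the logarithm is therefore present exactly when the noise is not isotropic. If the blocks are inverted without a square root, $\omega$ is comparable to the noise correlation that the grouping discards. The right grouping then attains $\mathcal O(1/\sqrt T)$ at all horizons, on noise for which no diagonal preconditioner does. The lower bound builds a Brownian ratchet into the objective, so that noise lifts the loss by order $\omega^2\log T$. The upper bound is a free energy inequality for the discrete algorithm, which shows that noise cannot lift it further.
\end{abstract}

\section{Introduction}

Stochastic gradient descent (\textsc{Sgd}) on a smooth non-convex function reaches $\E\|\nabla f\|^2=\mathcal O(1/\sqrt T)$ when its stepsize is tuned to the number of iterations $T$ \cite{ghadimi}, and this is optimal in high dimension \cite{arjevani}. Methods that do not know $T$ use effective stepsizes of order $1/\sqrt t$. They include \textsc{Sgd} with a decaying schedule, \textsc{AdaGrad} \cite{duchi,mcmahan}, and its momentum variant \textsc{AdaFom} \cite{chen}. Their analyses pay for the sum of squared steps, which gives $\mathcal O(\log T/\sqrt T)$ \cite{chen,ward,defossez}. A recent analysis that covers full matrices is given in \cite{gratton}.

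Yun, Lozano and Yang \cite{yun} split the coordinates into groups and adapt a full matrix within each group. They state the same rate for block diagonal \textsc{AdaGrad} and \textsc{AdaFom}. They expect the blocks to make the $\log T$ removable, and leave this open after their Corollary~1. Behind this question lie two more basic ones. Does the logarithm belong to the algorithms or only to the proofs? Can the correlations between gradient coordinates change the order of convergence?

Existing lower bounds do not decide these questions. Drori and Shamir \cite{drori} use noise to lift the objective along the path of \textsc{Sgd}, an idea that we also use. Their construction spends a fresh direction on each step, so its dimension grows with $T$. The bounds of \cite{jiang} for coordinate-wise \textsc{AdaGrad} match only up to logarithmic factors. Ou and Wang \cite{ou} prove a $\log T/\sqrt T$ lower bound for the function value of the averaged iterate in convex problems, and note that it does not cover non-convex stationarity.

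Our approach draws on statistical physics. A particle in contact with two temperatures can move uphill in a periodic potential \cite{feynman,reimann}, and anisotropic noise is known to drive diffusion models of \textsc{Sgd} out of equilibrium \cite{chaudhari}. At a single temperature the free energy decreases \cite{jko}, a fact that underlies stationarity bounds for Langevin sampling \cite{bala}. We turn these two principles into matching bounds for discrete adaptive algorithms with non-Gaussian noise.

\textbf{Contributions.} We show that a single number, the \emph{imbalance} $\omega$, governs the logarithm.
\begin{itemize}[topsep=2pt,itemsep=1mm,parsep=0pt]
\item We prove the upper bound $\mathcal O((1+\omega^2\log T)/\sqrt T)$ (Theorem~\ref{thm:upper}). At $\omega=0$ it has no logarithm, although the squared stepsizes are not summable and $f$ may be unbounded above.
\item We prove a matching lower bound in every dimension $d\ge 3$ (Theorem~\ref{thm:lower}). It holds for every bounded noise distribution with nonsingular covariance, and even for the best iterate of the run.
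\item We answer the question of \cite{yun} in the negative: for anisotropic noise, no grouping removes the logarithm from \textsc{AdaGrad} or \textsc{AdaFom} (Corollary~\ref{cor:ada}).
\item We show that grouping does remove it once the matrix square root is dropped. This separates block diagonal from diagonal preconditioning in the order of convergence (Corollaries~\ref{cor:inv} and~\ref{cor:sched}).
\end{itemize}

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms and $[x]_i$ for the $i$-th coordinate of $x$. If $A$ has positive eigenvalues, $\kappa(A)=\lambda_{\max}(A)/\lambda_{\min}(A)$. A grouping $\cP$ is a partition of $\{1,\dots,d\}$, and $A_{\cP}$ is $A$ with all entries between different groups set to zero. The symbol $\E_t$ denotes expectation given the noise before step $t$. A quantity indexed by $t$ is \emph{predictable} if it depends only on that noise.

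\section{Block Diagonal Matrix Adaptation and its Imbalance}

Fix a grouping $\cP$. Starting from $x_1\in\R^d$ and $m_0=0$, we consider the iteration
\begin{equation}\label{eq:alg}
m_t=\beta_tm_{t-1}+(1-\beta_t)g_t,\qquad
\V_t=\frac1t\sum_{s=1}^t(g_sg_s^T)_{\cP},\qquad
x_{t+1}=x_t-\alpha_t\Phi_t(\V_t)\,m_t ,
\end{equation}
where $g_t$ is a stochastic gradient at $x_t$. The maps $\Phi_t$ specify the method. With $\delta>0$, the main examples are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Method & $\Phi_t(V)$\\
\hline
\textsc{Sgd} with a fixed preconditioner & a constant matrix $M\succ0$\\
\textsc{AdaGrad}-Norm \cite{ward} & $(\tr V+\delta^2/t)^{-1/2}I$\\
\textsc{AdaGrad} as in \cite{duchi} & $(V^{1/2}+\delta t^{-1/2}I)^{-1}$\\
\textsc{AdaGrad}/\textsc{AdaFom} as in \cite{yun} & $(V^{1/2}+\delta I)^{-1}$\\
Inverse adaptation (Section~\ref{sec:inv}) & $(V+\delta t^{-1/2}I)^{-1}$\\
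\hline
\end{tabular}
\end{center}
Singleton groups give the diagonal methods, and a single group gives the full-matrix methods.

Let $\Sigma$ be the covariance of the gradient noise. Once the true gradients are small, $\V_t$ is close to $\Sigma_{\cP}$. We define the limiting preconditioner and its \emph{imbalance} by
\begin{equation}\label{eq:omega}
M=\lim_{t\to\infty}\Phi_t(\Sigma_{\cP}),\qquad \omega=1-\frac1{\kappa(M\Sigma)}\in[0,1).
\end{equation}

\textbf{Why the imbalance matters.} Change coordinates so that $M=I$ and the noise covariance is diagonal. Each coordinate then behaves like a particle whose temperature is proportional to $\alpha_t$ times an eigenvalue of $M\Sigma$. The number $\omega$ is the Carnot efficiency of an engine working between the hottest and the coldest coordinate.

Around time $t$, such an engine can be built from ripples in $f$ of wavelength $t^{-1/4}$ and height $t^{-1/2}$, which have bounded curvature. Between times $t$ and $2t$ the ripples carry the iterate a distance of order $\omega t^{1/4}$ up a slope of order $\omega t^{-1/4}$. Each doubling of time thus raises the loss by order $\omega^2$, and the algorithm must descend this extra height. The next section states the resulting bounds.

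\section{Convergence Analysis}

\begin{assumption}\label{ass}
There are positive constants $L,G,\Delta,\sigma$ and $B\ge1$ such that the following hold.
\begin{enumerate}[label=\textbf{(\alph*)},topsep=2pt,itemsep=0pt]
\item $f$ has $L$-Lipschitz gradient, and $\|\nabla f\|\le G$.
\item $f(x_1)-\inf f\le\Delta$.
\item $g_t=\nabla f(x_t)+\zeta_t$, where the $\zeta_t$ are i.i.d.\ with mean zero, covariance $\Sigma\succ0$ and $\|\zeta_t\|\le\sigma$.
\item $\beta_t\in[0,1)$ and $\alpha_t$ are non-increasing, and $B^{-1}\le\alpha_t\sqrt t\le B$.
\item Let $\mathcal V=\{V=V_{\cP}: 0\preceq V\preceq(G+\sigma)^2I\}$ and $\mathcal V_0=\{V\in\mathcal V:V\succeq\Sigma_{\cP}/2\}$. On $\mathcal V$ we have $\|\Phi_t\|\le B\sqrt t$. On $\mathcal V_0$ the map $\Phi_t$ is $B$-Lipschitz, $B^{-1}I\preceq\Phi_t\preceq BI$, and $\|\Phi_{t+1}-\Phi_t\|\le Bt^{-3/2}$.
\end{enumerate}
\end{assumption}

Conditions (a)--(c) are the smoothness, boundedness and independent noise conditions of \cite{chen,yun}, specialized to identically distributed noise. Condition (e) holds for every method in the table, because matrix powers are smooth on positive definite matrices. It implies that the limit in \eqref{eq:omega} exists.

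Throughout, $c$, $C$, $T_0$ and the constants implicit in $\asymp$ are positive and depend only on $d$, $L$, $G$, $\Delta$, $\sigma$, $\lambda_{\min}(\Sigma)$, $\beta_1$ and $B$. In particular they are uniform as $\omega\to0$.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, for all $d\ge1$ and $T\ge1$, the iteration \eqref{eq:alg} satisfies
\[
\E f(x_T)-\inf f\le C(1+\omega^2\log T)
\qquad\text{and}\qquad
\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|^2\le C\,\frac{1+\omega^2\log T}{\sqrt T}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $d\ge3$, and fix any noise distribution and any method satisfying Assumption~\ref{ass}(c)--(e). For every $T\ge T_0$ there is a $C^\infty$ function $f$ satisfying (a) and (b) such that, with probability at least $0.9$,
\[
\min_{t\le T}\|\nabla f(x_t)\|^2\ge c\,\frac{1+\omega^2\log T}{\sqrt T}.
\]
\end{theorem}

\textbf{Remarks.} Let $R_T=\sup_f\min_{t\le T}\E\|\nabla f(x_t)\|^2$, where $f$ ranges over the functions satisfying (a) and (b). For $d\ge3$ and $T\ge T_0$ the theorems give
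\begin{equation}\label{eq:rate}
R_T\asymp\frac{1+\omega^2\log T}{\sqrt T}.
\end{equation}
The same rate holds if the minimum is moved inside the expectation or replaced by an average. The noise in Theorem~\ref{thm:lower} is fixed before $f$ is chosen and depends on neither time nor position. With finitely supported noise, the hard instance is an ordinary finite sum of smooth functions $f(x)+\langle\zeta,x\rangle$.

We now apply \eqref{eq:rate} to the methods of \cite{yun}.

\begin{corollary}[\textsc{AdaGrad}/\textsc{AdaFom}]\label{cor:ada}
Let $d\ge3$, $T\ge T_0$ and $\omega_0=1-1/\kappa(\Sigma)$. For every grouping, both forms of \textsc{AdaGrad} in the table, with or without momentum, satisfy
\[
R_T\asymp\frac{1+\omega_0^2\log T}{\sqrt T}.
\]
So do \textsc{AdaGrad}-Norm and unpreconditioned \textsc{Sgd}. These methods have rate $\Theta(1/\sqrt T)$ if $\Sigma$ is a multiple of the identity, and $\Theta(\log T/\sqrt T)$ otherwise.
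\end{corollary}

Thus the rate stated in Corollary~1 of \cite{yun} cannot be improved, even with full matrices. Our upper bound does not rely on that corollary, whose proof uses the identity $\lambda_{\min}(gg^T)=\|g\|^2$, valid only in dimension one.

\section{Removing the Logarithm via Inverse Adaptation}\label{sec:inv}

By \eqref{eq:omega}, the logarithm disappears exactly when $M$ is a multiple of $\Sigma^{-1}$. This points to the last method in the table, for which $M=\Sigma_{\cP}^{-1}$. It uses the same memory as block diagonal \textsc{AdaGrad}. Preconditioning by an inverse gradient covariance is an old idea: a block diagonal version appears in \cite{leroux}, and its role in sampling is studied in \cite{ahn,mandt}. Our theorems identify what the grouping contributes to it.

\begin{corollary}\label{cor:inv}
Let $d\ge3$ and $T\ge T_0$, and let $r=\|\Sigma_{\cP}^{-1/2}(\Sigma-\Sigma_{\cP})\Sigma_{\cP}^{-1/2}\|$ measure the noise correlation between groups. Inverse adaptation satisfies
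\[
R_T\asymp\frac{1+r^2\log T}{\sqrt T}.
\]
If $\Sigma=\Sigma_{\cP}$ and $\Sigma$ is not diagonal, its rate is $\Theta(1/\sqrt T)$, while every method satisfying Assumption~\ref{ass} with diagonal $\Phi_t$ has rate $\Theta(\log T/\sqrt T)$.
\end{corollary}

A different stepsize schedule cannot close this gap.

\begin{corollary}\label{cor:sched}
Let $d\ge3$, let the noise satisfy Assumption~\ref{ass}(c), and let $M\succ0$ not be a multiple of $\Sigma^{-1}$. For every positive non-increasing sequence $\alpha_t$, the method $x_{t+1}=x_t-\alpha_tMg_t$ has $\sup_T\sqrt T\,R_T=\infty$.
\end{corollary}

These separations concern a single run that must serve all horizons. Tuning the stepsize to $T$, or restarting from $x_1$ with doubled horizons, gives $\mathcal O(1/\sqrt T)$ with any fixed preconditioner.

\section{Concluding Remarks}

The logarithm in the non-convex rate of \textsc{AdaGrad} reflects an actual rise of the loss, driven by noise that the preconditioner leaves unbalanced. Square root adaptation cannot balance anisotropic noise, whatever the grouping. Inverse adaptation balances it exactly when the groups contain all of its correlations.

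The results concern the order in $T$ in the worst case. The constants depend on the dimension, the hard function depends on $T$, and we make no claim about the size of the effect in training runs. We leave open the logarithmic lower bound for $d=2$, the exact rate for noise whose law depends on the iterate, and methods such as \textsc{Adam} that average $g_tg_t^T$ over a window of fixed length.

\appendix
\section*{Supplementary Materials}
\section{Proofs of Main Theorems}

\subsection{Technical Lemmas for Both Theorems}

We first reduce \eqref{eq:alg} to a small perturbation of \textsc{Sgd} with the fixed preconditioner $M$. Write $A_t=\frac1t\sum_{s\le t}\|\nabla f(x_s)\|^2$. Lemmas~\ref{lem:reduce} and~\ref{lem:shadow} do not use Assumption~\ref{ass}(b).

\begin{lemma}\label{lem:reduce}
There are predictable matrices $\tM_t$ with $B^{-1}I\preceq\tM_t\preceq BI$ such that, for all $t,n\ge1$,
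\begin{equation}\label{eq:reduce}
\E\|\tM_t-M\|^2\le C\Big(\frac1t+\E A_t^2\Big),\qquad
\E\sup_{t\ge n}\Big\|x_t-x_n+\sum_{s=n}^{t-1}\alpha_s\tM_sg_s\Big\|^2\le\frac Cn .
\end{equation}
Moreover, there are random variables $Z_t$ such that
\begin{equation}\label{eq:travel}
\max_{s\le t}\|x_s-x_1\|\le C\sqrt t\,\sup\|\nabla f\|+Z_t,\qquad \E Z_t^2\le C\log(2t).
\end{equation}
\end{lemma}

\begin{proof}
Since $\E_s[g_sg_s^T]=\Sigma+\nabla f(x_s)\nabla f(x_s)^T$, the matrix $\V_t-\Sigma_{\cP}$ is the sum of a positive semidefinite matrix of norm at most $A_t$ and an average of $t$ bounded martingale differences. Hence $\E\|\V_t-\Sigma_{\cP}\|^2\le C/t+2\E A_t^2$. By Azuma's inequality applied to each entry, the event $\cG_t=\{\V_t\in\mathcal V_0\}$ fails with probability at most $Ce^{-ct}$. Put $\cG_0=\emptyset$. Let $\tM_t=\Phi_{t-1}(\V_{t-1})$ on $\cG_{t-1}$, and $\tM_t=M$ otherwise. The first bound in \eqref{eq:reduce} follows from (e), since $\|\Phi_t(\Sigma_{\cP})-M\|\le C/\sqrt t$ and $A_{t-1}\le2A_t$.

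Let $H_s=\alpha_s\Phi_s(\V_s)$. We always have $\|H_s\|\le B^2$ and $\|\V_{s+1}-\V_s\|\le C/s$. If $e_s$ is the indicator that $\cG_s$ fails, then (e) gives $\|H_s\|\le C(s^{-1/2}+e_s)$ and
\[
\|H_{s+1}-H_s\|\le C(\alpha_s-\alpha_{s+1}+s^{-3/2}+e_s+e_{s+1}),\qquad
\|H_s-\alpha_s\tM_s\|\le C(s^{-3/2}+e_{s-1}+e_s).
\]
With $q_s=\beta_s/(1-\beta_s)$ we have $m_s=g_s+q_s(m_{s-1}-m_s)$, so
\[
x_t-x_n+\sum_{s=n}^{t-1}\alpha_s\tM_sg_s=\sum_{s=n}^{t-1}(\alpha_s\tM_s-H_s)g_s-\sum_{s=n}^{t-1}q_sH_s(m_{s-1}-m_s).
\]
The vectors $m_s$ are bounded, and $q_s$ is bounded and monotone. Summation by parts bounds the last sum by $C(\|H_n\|+\sum_{s\ge n}\|H_{s+1}-H_s\|)$. The whole expression therefore has norm at most $C(n^{-1/2}+\sum_{s\ge n-1}e_s)$, whose $L^2$ norm is at most $Cn^{-1/2}$. For \eqref{eq:travel}, take $n=1$ and apply Doob's inequality to $\sum_s\alpha_s\tM_s\zeta_s$.
\end{proof}

The next lemma is the usual descent argument, with control of second moments.

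\begin{lemma}\label{lem:descent}
For $n\le t\le2n$ there is a random variable $Z$ with $\E Z^2\le C$ such that
\begin{equation}\label{eq:descent}
c\sum_{s=n}^{t-1}\alpha_s\|\nabla f(x_s)\|^2\le f(x_n)-f(x_t)+Z .
\end{equation}
Consequently $S_t=\sum_{s\le t}\alpha_s\|\nabla f(x_s)\|^2$ satisfies $\E S_t^2\le C\log^2(2t)$, and $\E A_t^2\le C\log^2(2t)/t$.
\end{lemma}

\begin{proof}
Let $y_t=x_n-\sum_{s=n}^{t-1}\alpha_s\tM_sg_s$ and $D=\sup_{t\ge n}\|y_t-x_t\|$, so that $\E D^2\le C/n$. By smoothness,
\[
f(y_{s+1})\le f(y_s)-B^{-1}\alpha_s\|\nabla f(x_s)\|^2+C\alpha_sD-\alpha_s\langle\nabla f(y_s),\tM_s\zeta_s\rangle+C\alpha_s^2 .
\]
Sum over $n\le s<t$. On this range $\sum\alpha_s\le C\sqrt n$ and $\sum\alpha_s^2\le C$, and the terms containing $\zeta_s$ are martingale differences. Since $|f(y_t)-f(x_t)|\le GD$, we obtain \eqref{eq:descent}. Adding \eqref{eq:descent} over dyadic intervals and using (b) gives the bound on $S_t$. Finally, $A_t\le S_t/(t\alpha_t)\le BS_t/\sqrt t$.
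\end{proof}

\begin{lemma}\label{lem:shadow}
Suppose that $\varepsilon^2\ge1/n$ and $\E A_t^2\le\varepsilon^2$ for $n\le t\le n'$. Then there are predictable $z_t,u_t$ with $z_n=x_n$, $\|u_t\|\le C$ and
\[
z_{t+1}=z_t-\alpha_tM\big(\nabla f(z_t)+u_t+\zeta_t\big),\qquad
\E\max_{n\le t\le n'}\|z_t-x_t\|^2+\max_{n\le t\le n'}\E\|u_t\|^2\le C\varepsilon^2\log\frac{2n'}n .
\]
\end{lemma}

\begin{proof}
Define $z_{t+1}=z_t-\alpha_t(\tM_t\nabla f(x_t)+M\zeta_t)$ and $u_t=M^{-1}\tM_t\nabla f(x_t)-\nabla f(z_t)$. The difference $x_t-z_t$ is the vector in \eqref{eq:reduce} plus the martingale $\sum_{s=n}^{t-1}\alpha_s(M-\tM_s)\zeta_s$. The second moment of this martingale is at most $C\varepsilon^2\sum_{s=n}^{n'}1/s$, so Doob's inequality bounds the first term. For the second, use $\|u_t\|\le C\|\tM_t-M\|+L\|x_t-z_t\|$.
\end{proof}

\textbf{Normalized coordinates.} Choose a matrix $Q$ with $QQ^T=M$ and $Q^T\Sigma Q=2\Theta$, where $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_d)$. The numbers $2\theta_i$ are the eigenvalues of $M\Sigma$. Replace each point $x$ by $Q^{-1}x$, the function $f$ by $f(Q\,\cdot)$, and $u_t,\zeta_t$ by $Q^Tu_t,Q^T\zeta_t$. All norms change by bounded factors, and the recursion of Lemma~\ref{lem:shadow} becomes
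\begin{equation}\label{eq:z}
z_{t+1}=z_t-\alpha_t\big(\nabla f(z_t)+u_t+\zeta_t\big),\qquad \E\zeta_t\zeta_t^T=2\Theta,\qquad \frac{\min_i\theta_i}{\max_i\theta_i}=1-\omega .
\end{equation}
We have $c\le\theta_i\le C$, and hence $1-\omega\ge c$. We use these coordinates from now on.

\subsection{Proof of Theorem~\ref{thm:upper}}

Lemma~\ref{lem:descent} allows the loss to rise by a constant in every dyadic interval. The following lemma improves this. Its proof tracks the free energy of a smoothed copy of the iterate, since the law of the iterate itself may be discrete.

\begin{lemma}\label{lem:energy}
For $n\le t\le2n$,
\[
\E f(x_t)-\E f(x_n)\le C\omega^2\sum_{s=n}^{t-1}\alpha_s\E\|\nabla f(x_s)\|^2+Cn^{-1/10}.
\]
\end{lemma}

\begin{proof}
Put $\rho=n^{-3/10}$ and $\theta=\max_i\theta_i$. Take $z_s,u_s$ from Lemma~\ref{lem:shadow} with $n'=2n$. By Lemma~\ref{lem:descent},
\begin{equation}\label{eq:small}
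\E\|u_s\|^2+\E\|z_s-x_s\|^2\le C\log^2(2n)/n\le C\rho^2\qquad(n\le s\le 2n).
\end{equation}

\emph{Smoothing.} Let $K$ be the probability density proportional to $\exp(-\sqrt{1+\|y\|^2/\rho^2})$. It satisfies $\|\nabla^jK\|\le C\rho^{-j}K$ for $j\le3$. Let $\xi\sim K$ be independent of the run, and let $Y_s=z_s+\xi$. The density of $Y_s$ is $p_s(y)=\E K(y-z_s)$. It inherits the derivative bounds of $K$, so
\begin{equation}\label{eq:logp}
\|\nabla^j\log p_s\|\le C\rho^{-j}\qquad(j=1,2,3).
\end{equation}
The entropy $\Ent_s=-\int p_s\log p_s$ is at least that of $K$. It is at most $C\log(2n)$ because $\E\|Y_s-x_1\|^2\le Cn^2$. Thus $|\Ent_s|\le C\log(2n)$.

Fix $s$, and write $\alpha=\alpha_s$, $b=\nabla f(z_s)+u_s$ and $\varphi=f+\theta\alpha\log p_s$. We have $\rho^2\le C\alpha$ and $\alpha\le C\rho$. By \eqref{eq:small},
\begin{equation}\label{eq:b}
\E\|b-\nabla f(Y_s)\|^2\le C\rho^2,\qquad \E\|b\|^2+\E\|\nabla f(Y_s)\|^2\le C\big(\E\|\nabla f(x_s)\|^2+\rho^2\big).
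\end{equation}
The definition of the Kullback--Leibler divergence gives the identity
\begin{equation}\label{eq:free}
\E f(Y_{s+1})-\E f(Y_s)-\theta\alpha(\Ent_{s+1}-\Ent_s)
=\underbrace{\E[\varphi(Y_{s+1})-\varphi(Y_s)]}_{T_1}+\underbrace{\theta\alpha\,\mathrm{KL}(p_{s+1}\|p_s)}_{T_2}.
\end{equation}

\emph{Bound on $T_2$.} Since $\|z_{s+1}-z_s\|\le C\alpha\le C\rho$ and $\E_s[z_{s+1}-z_s]=-\alpha b$, Taylor's formula gives
\[
|\E_sK(y-z_{s+1})-K(y-z_s)|\le C\Big(\frac{\alpha\|b\|}\rho+\frac{\alpha^2}{\rho^2}\Big)K(y-z_s).
\]
Taking expectations and using the Cauchy--Schwarz inequality,
\[
\frac{(p_{s+1}(y)-p_s(y))^2}{p_s(y)}\le C\,\E\Big[\Big(\frac{\alpha^2\|b\|^2}{\rho^2}+\frac{\alpha^4}{\rho^4}\Big)K(y-z_s)\Big].
\]
The integral of the left side dominates the divergence. Hence $T_2\le C\alpha^3\rho^{-2}\E\|b\|^2+C\alpha^5\rho^{-4}$.

\emph{Bound on $T_1$.} Let $\bar\varphi(z)=\E\varphi(z+\xi)$. By \eqref{eq:logp}, $\nabla\varphi$ is bounded and has Lipschitz constant at most $L+C\alpha/\rho^2\le C\alpha/\rho^2$. Therefore $\|\nabla^2\bar\varphi\|\le C\alpha/\rho^2$. Putting one derivative on $K$ gives $\|\nabla^3\bar\varphi\|\le C\alpha/\rho^3$. With $\mathcal E=C\alpha^3\rho^{-2}\E\|b\|^2+C\alpha^4\rho^{-3}$, and with the gradients in the last three lines evaluated at $Y_s$,
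\begin{align*}
T_1&\overset{(i)}\le-\alpha\,\E\langle\nabla\bar\varphi(z_s),b\rangle+\alpha^2\,\E\tr\big(\Theta\nabla^2\bar\varphi(z_s)\big)+\mathcal E\\
&\overset{(ii)}=-\alpha\,\E\big\langle\nabla\varphi,\;b+\alpha\Theta\nabla\log p_s\big\rangle+\mathcal E\\
&\overset{(iii)}=-\alpha\,\E\big\langle\nabla\varphi,\;(\Theta/\theta)\nabla\varphi+(I-\Theta/\theta)\nabla f+(b-\nabla f)\big\rangle+\mathcal E\\
&\overset{(iv)}\le\frac\alpha{4(1-\omega)}\,\E\big(\omega\|\nabla f\|+\|b-\nabla f\|\big)^2+\mathcal E .
\end{align*}
The steps are justified as follows.
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=0pt]
\item We expand $\bar\varphi(z_{s+1})$ to second order and use \eqref{eq:z}.
\item The variable $\xi$ is independent of $(z_s,b)$, and $\int p_s\tr(\Theta\nabla^2\varphi)=-\int\langle\nabla\varphi,\Theta\nabla p_s\rangle$. There is no boundary term because $p_s$ decays exponentially.
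\item By definition, $\theta\alpha\nabla\log p_s=\nabla\varphi-\nabla f$.
\item We use $\Theta/\theta\succeq(1-\omega)I$ and $\|I-\Theta/\theta\|=\omega$, and maximize over $\|\nabla\varphi\|$.
\end{enumerate}

\emph{Summation.} By \eqref{eq:b}, the right side of \eqref{eq:free} is at most
\[
C\alpha\Big(\omega^2+\frac{\alpha^2}{\rho^2}\Big)\E\|\nabla f(x_s)\|^2+C\Big(\alpha\rho^2+\frac{\alpha^4}{\rho^3}+\frac{\alpha^5}{\rho^4}\Big)
\le C\alpha_s(\omega^2+n^{-2/5})\,\E\|\nabla f(x_s)\|^2+Cn^{-11/10}.
\]
Sum over $n\le s<t$. By Lemma~\ref{lem:descent}, the terms with $n^{-2/5}$ contribute at most $Cn^{-2/5}\log(2n)$. Since $\alpha_s$ is monotone, summation by parts gives $|\sum_s\alpha_s(\Ent_{s+1}-\Ent_s)|\le Cn^{-1/2}\log(2n)$. Finally, $|\E f(Y_s)-\E f(x_s)|\le C\rho$ at both endpoints. Each of these errors is at most $Cn^{-1/10}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
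Add Lemma~\ref{lem:energy} over $n=1,2,4,\dots$, ending the last interval at $T$. The errors $n^{-1/10}$ form a geometric series, so
\[
\E f(x_T)-\inf f\le\Delta+C+C\omega^2\,\E S_T\le C(1+\omega^2\log T).
\]
This is the first claim. Inserting it in \eqref{eq:descent} gives $\sum_{s=n}^{2n-1}\E\|\nabla f(x_s)\|^2\le C\sqrt n\,(1+\omega^2\log n)$. The second claim follows by summing over the powers of two $n\le T$.
\end{proof}

\subsection{Technical Lemma for Theorem~\ref{thm:lower}}

We need a periodic potential in which two different temperatures produce a net drift. We detect the drift by solving the cell problem of periodic homogenization \cite{blp}. On the torus $\mathbb T^2=(\R/2\pi\mathbb Z)^2$, with coordinates $y=(y_1,y_2)$, define
\[
U(y)=\sin y_1\cos y_2+\sin2y_1,\qquad U_p(y)=p_0\,U(y)+\tfrac{p_1}{25}\,U(5y),\qquad \cA_\vartheta=\vartheta_1\partial_1^2+\vartheta_2\partial_2^2 .
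\]
The two terms of $U_p$ will let us pass from one wavelength to the next.

\begin{lemma}\label{lem:cell}
Let $J\subset(0,\infty)$ be a compact interval. There are $p_*,c_*>0$ with the following property. For $\|p\|\le p_*$ and $\vartheta\in J^2$, there is a unique pair consisting of a number $v$ and a mean-zero function $\chi$ in the Sobolev space $H^6(\mathbb T^2)\subset C^4(\mathbb T^2)$ such that
\begin{equation}\label{eq:cell}
(\cA_\vartheta-\nabla U_p\cdot\nabla)(y_1+\chi)=v .
\end{equation}
The pair depends smoothly on $(p,\vartheta)$. If $p_0,p_1\ge0$ and $\vartheta_2\ge\vartheta_1$, then $v\ge c_*(\vartheta_2-\vartheta_1)\|p\|^3$.
\end{lemma}

\begin{proof}
Write $\langle\cdot\rangle$ for the mean over the torus. Let $\cA^{-1}$ subtract the mean and then invert $\cA_\vartheta$. Equation \eqref{eq:cell} is equivalent to
\[
\chi=\cA^{-1}\partial_1U_p+\cA^{-1}(\nabla U_p\cdot\nabla\chi),\qquad v=-\langle\nabla U_p\cdot\nabla\chi\rangle=\langle\chi\,\triangle U_p\rangle ,
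\]
where $\triangle$ is the Laplacian. The operator $\chi\mapsto\cA^{-1}(\nabla U_p\cdot\nabla\chi)$ on $H^6$ has norm $\mathcal O(\|p\|)$ and depends smoothly on $(p,\vartheta)$. For small $p_*$, its Neumann series gives existence, uniqueness and smoothness.

If $\vartheta_1=\vartheta_2$, multiplying \eqref{eq:cell} by $e^{-U_p/\vartheta_1}$ turns the left side into the divergence of a periodic vector field. Integration then gives $v=0$. Hence $v=(\vartheta_2-\vartheta_1)\tilde v(p,\vartheta)$ for a smooth function $\tilde v$.

We compute the Taylor expansion of $v$ in $p$. Let $\chi_1=\cA^{-1}\partial_1U_p$. There are no constant or linear terms. The quadratic term $\langle\chi_1\triangle U_p\rangle$ vanishes because $\triangle\cA^{-1}\partial_1$ is skew-adjoint. The cubic term is
\[
v_3=\big\langle(\cA^{-1}\triangle U_p)\,(\nabla U_p\cdot\nabla\chi_1)\big\rangle .
\]
The frequencies of $U$ in $y_1$ are $\pm1,\pm2$, and those of $U(5\,\cdot)$ are $\pm5,\pm10$. No three frequencies that involve both lists sum to zero. So $v_3$ has no mixed terms, and by scaling it equals $p_0^3+5^{-5}p_1^3$ times its value at $p=(1,0)$. At $p=(1,0)$, with $s=\vartheta_1+\vartheta_2$,
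\begin{gather*}
\chi_1=-\frac{\cos y_1\cos y_2}s-\frac{\cos2y_1}{2\vartheta_1},\qquad
\cA^{-1}\triangle U=\frac{2\sin y_1\cos y_2}s+\frac{\sin2y_1}{\vartheta_1},\\
\nabla U\cdot\nabla\chi_1=\Big(\frac1{2\vartheta_1}-\frac1s\Big)\sin y_1\cos y_2+\Big(\frac1{2\vartheta_1}+\frac1s\Big)\sin3y_1\cos y_2+\frac{\sin2y_1\cos2y_2}{2s}+\frac{\sin4y_1}{\vartheta_1}.
\end{gather*}
The only mode common to the last two functions is $\sin y_1\cos y_2$, whose mean square is $1/4$. Thus $v_3=(\vartheta_2-\vartheta_1)/(4\vartheta_1s^2)$ at $p=(1,0)$. This determines the Taylor coefficients of $\tilde v$ for $\vartheta_1\ne\vartheta_2$, and by continuity for all $\vartheta$. Uniformly on $J^2$,
\[
\tilde v=\frac{p_0^3+5^{-5}p_1^3}{4\vartheta_1(\vartheta_1+\vartheta_2)^2}+\mathcal O(\|p\|^4).
\]
Decreasing $p_*$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

In this proof $o(1)$ refers to $T\to\infty$ and is uniform in $\omega$. ``With high probability'' means with probability $1-o(1)$.

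\paragraph{Step 1: reduction to a function that is unbounded below.}
The algorithm commutes with translations, so we may choose $x_1$. Let $L'>0$ be small enough that an $L'$-smooth function in normalized coordinates is $L$-smooth in the original ones. We will construct a smooth $F$ and a number $\gamma$ with $\gamma^2\ge c(1+\omega^2\log T)/\sqrt T$ such that
\begin{equation}\label{eq:goal}
\|\nabla^2F\|\le L'/2,\qquad \gamma\le\|\nabla F\|\le o(1),\qquad F(x_1)\le\Delta/2,\qquad \min_{t\le T}F(x_t)>-\Delta/4 .
\end{equation}
The first two conditions are to hold everywhere. The last is to hold with high probability when the algorithm is run on $F$.

This suffices. Fix a smooth $h\ge-\Delta/2$ with $0\le h'\le1$, with $h''$ bounded, and with $h(s)=s$ for $s\ge-\Delta/4$. For large $T$, the function $f=h\circ F$ satisfies (a) and (b). On the event in \eqref{eq:goal}, the runs on $f$ and $F$ with the same noise coincide up to time $T$, and all their gradients have norm at least $\gamma$.

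If $\omega^2\log T\le1$, take $x_1=0$ and $F(x)=\gamma[x]_3$ with $\gamma^2=c/\sqrt T$. For small $c$, \eqref{eq:travel} gives \eqref{eq:goal}. From now on assume $\omega^2\log T>1$. Order the coordinates so that $\theta_1$ is the smallest $\theta_i$ and $\theta_2$ is the largest. Then $\theta_2-\theta_1=\omega\theta_2$.

\paragraph{Step 2: the function.}
We use two small constants: first $\lambda$ is chosen, then $c_1<1$, and then $T$ is taken large. No constant $C$ below depends on $c_1$. Set
\[
n=\lceil T^{4/5}\rceil,\qquad \nu=c_1\omega,\qquad \gamma^2=\frac{\nu^2\log T}{100B\sqrt T},\qquad j_0=\lfloor\log_5n^{1/4}\rfloor-1 .
\]
Note that $1/\nu\le\sqrt{\log T}/c_1$. Let $\psi:\R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$, and zero outside $[-\frac34,\frac34]$. For $y\in\R^2$ and $w>0$ put
\[
P(y;w)=\lambda\sum_{j\ge j_0}\psi(\log_5w-j)\,25^{-j}\,U(5^jy),
\]
and put $P=0$ for $w\le0$. Writing $\bar x=([x]_1,[x]_2)$ and $w(x)=[x]_1/\nu$, define
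\[
F(x)=W(x)+P(\bar x;w(x))+\gamma[x]_3,\qquad W(x)=\frac{\nu^2}2\log\Big(1+\frac{w(x)^2}{\sqrt n}\Big).
\]
The ripples $P$ will drive the iterate up the slope $W$. The last term keeps the gradient large.

At most two terms of $P$ are nonzero at any $w$. For these terms $5^j\asymp w\ge cn^{1/4}$, so they have size at most $C\lambda w^{-2}$. A derivative in $y$ multiplies this bound by $Cw$. A derivative through $w(x)$ multiplies it by $C/(\nu w)$, which is at most $1$ for large $T$. Also $\|\nabla W\|=\nu|w|/(\sqrt n+w^2)$ and $\|\nabla^2W\|\le n^{-1/2}$. Therefore
\begin{equation}\label{eq:Fbounds}
|P|\le Cn^{-1/2},\qquad \gamma\le\|\nabla F\|\le Cn^{-1/4},\qquad\|\nabla^2F\|\le C\lambda+o(1).
\end{equation}
For small $\lambda$ this gives the first two conditions in \eqref{eq:goal}.

By \eqref{eq:travel} and \eqref{eq:Fbounds}, there is a constant $C_1$ such that, from any starting point and with high probability,
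\begin{equation}\label{eq:early}
\max_{t\le n}\|x_t-x_1\|\le C_1n^{1/4}.
\end{equation}
Take $x_1=((C_1+2)n^{1/4},0,\dots,0)$. Then $F(x_1)=\frac{\nu^2}2\log(1+(C_1+2)^2/\nu^2)+o(1)$, which is at most $\Delta/2$ for small $c_1$.

Since $A_t\le C/\sqrt n$, Lemma~\ref{lem:shadow} applies with $n'=T$ and $\varepsilon^2=C/n$. It yields a process \eqref{eq:z}, with $F$ in place of $f$, for which $\E\sum_{t=n}^T\alpha_t\|u_t\|\le CT^{1/10}\sqrt{\log T}$. By Markov's inequality, with high probability,
\begin{equation}\label{eq:errors}
\max_{n\le t\le T}\|z_t-x_t\|\le1,\qquad\sum_{t=n}^T\alpha_t\|u_t\|\le T^{3/20}.
\end{equation}

\paragraph{Step 3: the drift near a moving barrier.}
Let $b_t=\nu t^{1/4}$. We show that the iterate is pushed forward whenever it lies in the strip $b_t\le[z_t]_1\le2b_t$.

Fix $t\ge n$ and write $\ell=t^{-1/4}$, so that $\alpha_t\asymp\ell^2$. Consider $w\in[\frac12t^{1/4},3t^{1/4}]$. Choose $N=5^j$ with $N\le w<5N$. Then $j\ge j_0$ and
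\[
P(y;w)=N^{-2}U_p(Ny),\qquad p=\lambda\big(\psi(\log_5w-j),\,\psi(\log_5w-j-1)\big),\qquad\lambda\le\|p\|\le2\lambda .
\]
The pair $\vartheta=\alpha_tN^2(\theta_1,\theta_2)$ lies in $J^2$, for a compact interval $J\subset(0,\infty)$ that does not depend on $\lambda$ or $c_1$. We now fix $\lambda$, with $2\lambda\le p_*$. Using Lemma~\ref{lem:cell}, define $\chi_t(y;w)=N^{-1}\chi(Ny;p,\vartheta)$. For $w$ near a power of $5$, only one term of $P$ is present, and by uniqueness the two adjacent values of $N$ give the same function. Hence $\chi_t$ is smooth in $w$. With $w$ held fixed, \eqref{eq:cell} rescales to
\begin{equation}\label{eq:frozen}
\big(\alpha_t\cA_{(\theta_1,\theta_2)}-\nabla_yP\cdot\nabla_y\big)(y_1+\chi_t)=v/N\ge c_0\,\omega\ell ,
\end{equation}
where $c_0>0$ does not depend on $c_1$.

Put $\Psi_t(x)=[x]_1+\chi_t(\bar x;w(x))$. For $i+k\le3$ we have
\[
\|\nabla_y^i\partial_w^k\chi_t\|\le C\ell^{1-i+k},\qquad\|\nabla_y^i\partial_w^kP\|\le C\ell^{2-i+k}.
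\]
A derivative in $y$ thus costs a factor $1/\ell$, while a derivative through $w(x)$ costs only $\ell/\nu\le1$. It follows that
\begin{equation}\label{eq:Psi}
|\Psi_t(x)-[x]_1|\le C\ell,\qquad\|\nabla^i\Psi_t\|\le C\ell^{1-i}\quad(i=1,2,3).
\end{equation}
It also follows that the derivatives through $w(x)$ change the left side of \eqref{eq:frozen} by at most $C\ell^2$. Moreover, $\|\nabla W\|\le2\nu\ell$, and $\Psi_t$ depends only on $\bar x$. Hence
\[
\alpha_t\tr(\Theta\nabla^2\Psi_t)-\langle\nabla F,\nabla\Psi_t\rangle\ge c_0\omega\ell-C\nu\ell-C\ell^2 .
\]

Suppose that $z_t$ is in the strip. Since $\|z_{t+1}-z_t\|\le C\alpha_t$, the segment from $z_t$ to $z_{t+1}$ lies in the domains of both $\Psi_t$ and $\Psi_{t+1}$. Expand $\Psi_t(z_{t+1})$ to second order using \eqref{eq:z}. The first two coordinates of $\nabla F(z_t)$ are at most $C\ell$ in size. By \eqref{eq:Psi}, the term that is quadratic in $\nabla F+u_t$ is therefore at most $C\alpha_t^2\ell^{-1}(\ell^2+\|u_t\|^2)$ in size. The third-order remainder is at most $C\alpha_t^3\ell^{-2}\le C\alpha_t\ell^2$. We obtain
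\[
\E_t\Psi_t(z_{t+1})-\Psi_t(z_t)\ge\alpha_t\big(c_0\omega\ell-C\nu\ell-C\ell^2-C\|u_t\|\big).
\]
Now $2(b_{t+1}-b_t)\le C\nu\alpha_t\ell$, and $\ell/\omega\le T^{-1/5}\sqrt{\log T}=o(1)$. So for small $c_1$ and large $T$,
\begin{equation}\label{eq:drift}
\E_t\Psi_t(z_{t+1})-\Psi_t(z_t)\ge2(b_{t+1}-b_t)-C\alpha_t\|u_t\|\qquad\text{whenever }b_t\le[z_t]_1\le2b_t .
\end{equation}
Finally, $\Psi_t$ depends on $t$ only through $\vartheta$. At $z_{t+1}$ this gives
\[
|\Psi_{t+1}-\Psi_t|\le C\ell N^2(\alpha_t-\alpha_{t+1})\le C\log(\alpha_t/\alpha_{t+1}),
\]
and these changes sum to at most $C\log T$.

\paragraph{Step 4: the iterate stays ahead of the barrier.}
Consider the martingale whose increment is $\Psi_t(z_{t+1})-\E_t\Psi_t(z_{t+1})$ when $z_t$ is in the strip, and zero otherwise. Its increments are at most $C\alpha_t$ in size. By Doob's inequality, with high probability both this martingale and $\sum_{s=n}^t\alpha_s\zeta_s$ have norm at most $\log T$ up to time $T$. We work on this event together with \eqref{eq:early} and \eqref{eq:errors}.

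We have $[z_n]_1\ge2n^{1/4}>2b_n$. Suppose that $[z_t]_1<b_t$ for some $t\le T$, and let $\tau$ be the first such time. Let $\tau_0-1$ be the last time before $\tau$ with $[z_t]_1>2b_t$. The steps of $z_t$ and $b_t$ are $o(1)$, so $[z_{\tau_0}]_1\ge2b_{\tau_0}-1$ and $\tau_0<\tau$. The process is in the strip for $\tau_0\le t<\tau$. Summing \eqref{eq:drift} over these times and using \eqref{eq:Psi} gives
\[
[z_\tau]_1\ge2b_\tau-CT^{3/20}-C\log T .
\]
This exceeds $b_\tau$, because $b_\tau\ge c_1T^{1/5}/\sqrt{\log T}$, and we have a contradiction. Therefore $[z_t]_1\ge b_t$ throughout, and \eqref{eq:errors} gives
\begin{equation}\label{eq:ahead}
w(x_t)\ge t^{1/4}/2\qquad(n\le t\le T).
\end{equation}

\paragraph{Step 5: the height gained pays for the third coordinate.}
The third partial derivative $\partial F/\partial[x]_3$ is the constant $\gamma$. Hence \eqref{eq:z}, \eqref{eq:early} and \eqref{eq:errors} give $|[x_t]_3|\le2B\gamma\sqrt t+Cn^{1/4}$ for all $t\le T$. Since $\gamma n^{1/4}=o(1)$ and $|P|=o(1)$,
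\[
F(x_t)\ge W(x_t)-\frac{\nu^2\log T}{50}\sqrt{t/T}-o(1).
\]
For $t\le T^{9/10}$ the right side is at least $-o(1)$, because $W\ge0$. For $t>T^{9/10}$, \eqref{eq:ahead} yields
\[
W(x_t)\ge\frac{\nu^2}2\log\frac{\sqrt{t/n}}4\ge\nu^2\Big(\frac{\log T}{40}-1\Big)\ge\frac{\nu^2\log T}{50}.
\]
Thus $\min_{t\le T}F(x_t)\ge-o(1)$, which is the last condition in \eqref{eq:goal}. Finally, $\omega^2\log T>1$ implies $\gamma^2\ge c(1+\omega^2\log T)/\sqrt T$. \qed

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:ada}]
For \textsc{Sgd} and \textsc{AdaGrad}-Norm, $M$ is a multiple of $I$, so $\omega=\omega_0$. For the other methods $M=(\Sigma_{\cP}^{1/2}+\delta'I)^{-1}$ with $\delta'\in\{0,\delta\}$. The eigenvalues of $\Sigma_{\cP}$ lie between the extreme eigenvalues of $\Sigma$, so $\kappa(M)\le\kappa(\Sigma)^{1/2}$. Since $\kappa(\Sigma)/\kappa(M)\le\kappa(M\Sigma)\le\kappa(\Sigma)\kappa(M)$, we get
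\[
\kappa(\Sigma)^{1/2}\le\kappa(M\Sigma)\le\kappa(\Sigma)^{3/2}.
\]
Hence $\omega_0/2\le\omega\le3\omega_0/2$, and \eqref{eq:rate} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inv}]
The matrix $M\Sigma=\Sigma_{\cP}^{-1}\Sigma$ has trace $d$, so its extreme eigenvalues satisfy $\lambda_{\min}\le1\le\lambda_{\max}\le d$. Also $r=\max\{\lambda_{\max}-1,\,1-\lambda_{\min}\}$. Thus $r/d\le\omega\le2r$, and \eqref{eq:rate} gives the rate. If $M$ is diagonal and $\Sigma$ is not, then $M^{1/2}\Sigma M^{1/2}$ is not a multiple of $I$, so $\omega>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sched}]
Here the constants may depend on the schedule. Suppose that $R_T\le C/\sqrt T$ for all $T$. We show that $\alpha_t\asymp t^{-1/2}$. Then Theorem~\ref{thm:lower} applies with $\omega>0$ and gives a contradiction. In normalized coordinates the method is $x_{t+1}=x_t-\alpha_t(\nabla f(x_t)+\zeta_t)$.

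First take $f(x)=-\mu\cos(\mu[x]_1)$ with a small constant $\mu>0$. Put $y_t=\mu[x_t]_1$, and translate so that $y_1=\pi/2$. Then $y_{t+1}=y_t'-\mu\alpha_t[\zeta_t]_1$, where $y_t'=y_t-\mu^3\alpha_t\sin y_t$ satisfies $|\sin y_t'|\ge(1-\mu^3\alpha_t)|\sin y_t|$. The second derivative of $\sin^2$ is $2-4\sin^2$. For small $\mu$, Taylor's formula therefore gives
\[
\E_t\sin^2y_{t+1}\ge(1-4\theta_1\mu^2\alpha_t^2)\sin^2y_t'+\theta_1\mu^2\alpha_t^2
\ge\Big(1-\frac{\alpha_t}{\alpha_1}\Big)\sin^2y_t+\theta_1\mu^2\alpha_t^2 .
\]
By induction, $\E\sin^2y_t\ge\min\{1/\alpha_1,\theta_1\mu^2\alpha_1\}\,\alpha_t$. Hence $R_T\ge c\alpha_T$, and so $\alpha_t\le C/\sqrt t$.

Next take $x_1=0$ and $f(x)=h(\gamma[x]_1)$, with $h$ as in Step~1 and $\gamma^2=c/(\sum_{t\le T}\alpha_t+\log(2T))$. We have $\sum_{t\le T}\alpha_t^2\le C\log(2T)$. For small $c$, Doob's inequality shows that the run stays in the region where $f$ is linear with probability at least $1/2$. Thus $R_T\ge c\gamma^2$, which forces $\sum_{t\le T}\alpha_t\ge c\sqrt T$ for large $T$. For an integer $k$ and large $t$, monotonicity now gives
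\[
c\sqrt{kt}\le\sum_{s\le kt}\alpha_s\le C\sqrt t+kt\,\alpha_t .
\]
Taking $k$ to be a large constant yields $\alpha_t\ge c/\sqrt t$.
\end{proof}

\end{document}
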